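\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Exact Likelihood Limits for Tempered Linear Processes with Harmonic or Fractional Filters}}
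\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit of the exact likelihood ratio for a stationary sample $X_1,\dots,X_N$ of the tempered linear process
\[
X_n=\sum_{j\ge0}e^{-\lambda j}a_j\eps_{n-j},\qquad \lambda=\lambda_N\to0 .
\]
The innovations have a known smooth density in the domain of attraction of an $\alpha$-stable law, $1<\alpha<2$. The filter is the critical filter $a_j=1/(j+1)$ or the fractional filter of known order $0<d<1-1/\alpha$. Suppose that $\pi N\lambda_N/((1/\alpha-1/2)\log N)\to\kappa\in[0,\infty]$. We prove local asymptotic mixed normality in $\lambda$, with random information proportional to $\int_0^1w_\kappa(s)\dd[Z_\alpha]_s$, where $Z_\alpha$ is the limiting L\'evy motion. The weight $w_\kappa$ measures the information that the unobserved past cannot hide. We compute it for every $\kappa$ from an equilibrium problem with an external field. It equals $s\sqrt{1-s}/\pi$ at $\kappa=0$ and has a phase transition at $\kappa=1$. For the critical filter and smooth finite-variance innovations, we obtain instead a Gaussian limit on the scale $\lambda_N\asymp(\log N)^2/N$. In both cases we obtain the exact limiting total variation distance between tempered and untempered samples.
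\end{abstract}

\section{Introduction}

Tempering replaces a slowly decaying filter $a_j$ by $e^{-\lambda j}a_j$. Given i.i.d.\ innovations $\{\eps_k\}$, it produces the stationary process
\begin{equation}\label{eq:model}
X_n=\sum_{j\ge0}e^{-\lambda j}a_j\eps_{n-j},\qquad\lambda\ge0 .
\end{equation}
When $\lambda=\lambda_N\to0$, tempering is called weak, moderate or strong according as $N\lambda_N$ tends to zero, to a positive constant or to infinity. Sabzikar and Surgailis \cite{SS} showed that these regimes give three different partial-sum limits for power-law filters. Yu \cite{Yu}, extending the untempered theorem of Xu \cite{Xu}, treated the critical filter $\ell(j)/j$. There all regimes have the same L\'evy limit, and moderate tempering reappears only in a second-order remainder.

These results describe what one statistic reveals about $\lambda_N$. The remainder in \cite{Yu} is moreover built from the innovations, which are not observed. We ask what the whole sample reveals. The answer is the limit of the likelihood ratios of the laws $\Pp_{N,\lambda}$ of $(X_1,\dots,X_N)$.

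For fixed $\lambda>0$, estimation in the tempered fractional (ARTFIMA) model was studied in \cite{SMM} and, for stable innovations, in \cite{KS}. De Brabanter and Sabzikar \cite[Remark 3.5]{DS} point out the lack of a method for $\lambda_N\to0$. Hallin et al.\ \cite{HTSC} proved local asymptotic normality for finite-variance long-memory models. For autoregressions, infinite variance is known to accelerate estimation \cite{DKL} and to give mixed normal limits at a unit root \cite{Knight}.

The combination of heavy tails and long memory raises a new difficulty. Inverting the filter on the sample recovers the innovations only up to a drift generated by $\eps_0,\eps_{-1},\dots$. Large innovations make this drift far larger than the noise level, and the exact likelihood integrates it out. We show that the drift hides exactly the part of the signal below a certain frequency, which depends on the position in the sample.

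\begin{assumption}[Smooth density]\label{ass:smooth}
The $\eps_j$ are i.i.d.\ and centered, with density $f>0$. The score $\varphi=-f'/f$ is of class $C^2$, and $\varphi',\varphi''$ are bounded.
\end{assumption}

\begin{assumption}[Heavy tails]\label{ass:tails}
The tail $\Pp(|\eps_0|>x)$ is regularly varying with index $-\alpha$, $1<\alpha<2$, the ratio $\Pp(\eps_0>x)/\Pp(|\eps_0|>x)$ converges, and $x\varphi(x)$ is bounded.
\end{assumption}

Student laws with $\alpha$ degrees of freedom satisfy both assumptions. So do centered $\alpha$-stable laws that are not totally skewed. Put $I=\E\varphi(\eps_0)^2$ and choose $B_x$ with $x\Pp(|\eps_0|>B_x)\to1$. Let $Z_\alpha$ be the limit of $B_N^{-1}\sum_{j\le Nt}\eps_j$, and let $[Z_\alpha]_t=\sum_{s\le t}(\Delta Z_\alpha(s))^2$.

\begin{assumption}[Filter]\label{ass:filter}
With $A(z)=\sum a_jz^j$, one of the following holds.
\begin{enumerate}
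\item[(H)] $a_j=1/(j+1)$. In this case put $d=0$.
\item[(F)] $A(z)=(1-z)^{-d}$ with $0<d<1-1/\alpha$.
\end{enumerate}
\end{assumption}

The harmonic case (H) is the model of \cite{Yu} with $\ell\equiv1$, shifted by one lag and rescaled to have leading coefficient one. Case (F) is ARTFIMA$(0,d,\lambda,0)$. Set
\[
\gamma=\frac1\alpha-\frac12,\qquad \Omega_N=\frac{\gamma\log N}{\pi},\qquad
\mu_N=\max\Big\{\lambda_N,\frac{\Omega_N}N\Big\},\qquad r_N=\frac{\sqrt{\mu_N}}{d_NB_N},
\]
where $d_N=1/\log(1/\mu_N)$ in case (H) and $d_N=d$ in case (F).

For $\kappa\in[0,\infty]$ put $\bar\kappa=\min\{\kappa,1\}$ and $q_\kappa=\min\{1,1/\kappa\}$. For $0<\kappa<\infty$, let $p_\kappa\ge q_\kappa$ solve $\kappa(p_\kappa+q_\kappa)\sqrt{p_\kappa/q_\kappa}=2$. For $0<s<1$ define the cutoff frequency
\[
\xi_\kappa(s)=\bar\kappa\,\frac{p_\kappa+q_\kappa-2s}{2s}\sqrt{\frac{p_\kappa+s}{q_\kappa-s}}\quad(s<q_\kappa),
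\qquad \xi_\kappa(s)=0\quad(s\ge q_\kappa),
\]
with the limiting cases $\xi_0(s)=1/(s\sqrt{1-s})$ and $\xi_\infty=0$. Finally, let
\begin{equation}\label{eq:w}
w_\kappa(s)=\frac1\pi\int_{\xi_\kappa(s)}^\infty\frac{\dd\xi}{\bar\kappa^2+\xi^2},
\qquad J_\kappa=I\int_0^1w_\kappa(s)\dd[Z_\alpha]_s .
\end{equation}
The weight is bounded, positive and continuous on $(0,1)$, so $0<J_\kappa<\infty$ almost surely.

\begin{theorem}[Mixed normal likelihood limit]\label{thm:main}
Let Assumptions \ref{ass:smooth}--\ref{ass:filter} hold. Let $0\le\lambda_N\to0$ and $N\lambda_N/\Omega_N\to\kappa\in[0,\infty]$. There are statistics $\Delta_N$ and $\widehat J_N$ such that, for every bounded sequence $\theta_N$ with $\lambda_N+\theta_Nr_N\ge0$,
\[
\log\frac{\dd\Pp_{N,\lambda_N+\theta_Nr_N}}{\dd\Pp_{N,\lambda_N}}
=\theta_N\Delta_N-\frac{\theta_N^2}2\widehat J_N+o_{\Pp}(1),
\qquad(\Delta_N,\widehat J_N)\xrightarrow{d}(\sqrt{J_\kappa}\,G,J_\kappa)
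\]
under $\Pp_{N,\lambda_N}$. Here $G$ is standard normal and independent of $J_\kappa$.
\end{theorem}

\begin{remark}[The phase transition]
Evaluating \eqref{eq:w} gives
\[
w_0(s)=\frac{s\sqrt{1-s}}\pi,\qquad
w_\kappa(s)=\frac1\pi\arcsin\min\{\kappa s,1\}\quad(\kappa\ge1).
\]
On the time scale $1/\mu_N$, a change of $\lambda$ adds a multiple of $e^{-\bar\kappa t}\1_{\{t>0\}}$ after each large innovation. This profile has energy $1/(2\bar\kappa)$, and $w_\kappa(s)$ is its energy above the frequency $\xi_\kappa(s)$. If $\kappa\le1$, the past removes information from every large innovation in the sample. If $\kappa>1$, those arriving after time $N/\kappa$ lose nothing. At $\kappa=0$, which includes all weak and moderate tempering, only a vanishing fraction of the energy survives.
\end{remark}

\begin{corollary}[Distance between samples]\label{cor:tv}
Let Assumptions \ref{ass:smooth}--\ref{ass:filter} hold and let $\lambda_N,\lambda_N'\ge0$ tend to zero. Put $\theta_N=(\lambda_N'-\lambda_N)/r_N$. The distance $\|\Pp_{N,\lambda_N'}-\Pp_{N,\lambda_N}\|_{\TV}$ tends to $0$ if and only if $\theta_N\to0$. It tends to $1$ if and only if $|\theta_N|\to\infty$. If $\theta_N\to\theta\in\R$ and $N\lambda_N/\Omega_N\to\kappa$, it tends to
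\[
\Pp\big(|G|\le\tfrac12|\theta|\sqrt{J_\kappa}\big).
\]
\end{corollary}

With finite variance, the threshold for the critical filter lies on the other side of $1/N$.

\begin{theorem}[Finite-variance likelihood limit]\label{thm:finite}
Let Assumption \ref{ass:smooth} hold with $\E\eps_0^2=\sigma_\eps^2<\infty$, and let $a_j=1/(j+1)$. Suppose that $\lambda_N,\lambda_N'\ge0$, $N\lambda_N/\log^2N\to\tau$ and $N\lambda_N'/\log^2N\to\tau'$, with $\tau,\tau'<\infty$. Then, under $\Pp_{N,\lambda_N}$,
\[
\log\frac{\dd\Pp_{N,\lambda_N'}}{\dd\Pp_{N,\lambda_N}}\xrightarrow{d}\mathcal N\Big(-\frac{\Sigma}2,\Sigma\Big),
\qquad
\Sigma=2I\sigma_\eps^2\Big(\tau\log\frac{2\tau}{\tau+\tau'}+\tau'\log\frac{2\tau'}{\tau+\tau'}\Big),
\]
where a term with zero prefactor is zero. For any $0\le\lambda_N\to0$, the distance $\|\Pp_{N,\lambda_N}-\Pp_{N,0}\|_{\TV}$ tends to $0$ if and only if $N\lambda_N/\log^2N\to0$. It tends to $1$ if and only if $N\lambda_N/\log^2N\to\infty$.
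\end{theorem}

\begin{example}[The harmonic filter]
For symmetric $3/2$-stable innovations, tempering becomes visible at $\lambda_N\asymp N^{-7/6}(\log N)^{3/2}$. The weak tempering $\lambda_N=N^{-1.1}$ is therefore detected with error probabilities tending to zero, although it changes neither limit in \cite{Yu}. For Gaussian innovations, no test has nontrivial asymptotic power against the strong tempering $\lambda_N=(\log N)/N$.
\end{example}

The proof of Theorem \ref{thm:main} has two matching parts. Every wave packet below the cutoff can be imitated by slightly changing a few large past innovations. Every wave packet above it is close to a vector almost orthogonal to the drift. Both facts come from one explicit potential. The analytic tools are classical: equilibrium problems for condensers with external fields are treated in \cite[Chapter VIII]{ST}, and we use H\"ormander's $\bar\partial$ method \cite{Hor} to correct a local holomorphic model.

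Section \ref{sec:prelim} develops the estimates for the filter, the innovations and the past. Section \ref{sec:main} proves Theorem \ref{thm:main} and Corollary \ref{cor:tv}. Section \ref{sec:finite} proves Theorem \ref{thm:finite}.

\section{Preliminaries and technical lemmas}\label{sec:prelim}

We drop the index $N$ from $\lambda,\lambda',\mu,\theta$ and put $\delta=\lambda'-\lambda$. Probabilities are computed under the parameter $\lambda$. Karamata's theorem and Potter's bounds \cite{BGT} are used freely. Integration by parts gives $\E\varphi(\eps_0)=0$ and $\E\varphi'(\eps_0)=I\in(0,\infty)$ under the hypotheses of either theorem.

\subsection{The two filters and the likelihood ratio}

Write $1/A(z)=1-\sum_{j\ge1}\beta_jz^j$ and $zA'(z)/A(z)=\sum_{j\ge1}c_jz^j$, so that $c_j=\sum_{l=1}^jl\beta_la_{j-l}$. In case (F), $\beta_j=d\,\Gamma(j-d)/(\Gamma(1-d)j!)$ and $c_j=d$. In case (H), we have $1/A=\int_0^1(1-z)^t\dd t$ and $zA'/A=1/((1-z)A)-1$. Stirling's formula then gives
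\begin{equation}\label{eq:greg}
\begin{gathered}
\beta_j=\int_0^1\frac{t\,\Gamma(j-t)}{\Gamma(1-t)j!}\dd t\sim\frac1{j\log^2j},\\
c_j=\sum_{i>j}\beta_i=\int_0^1\frac{\Gamma(j+1-t)}{\Gamma(1-t)j!}\dd t=\frac1{\log j}+O\Big(\frac1{\log^2j}\Big).
\end{gathered}
\end{equation}
In both cases $\beta_j>0$, $\sum\beta_j=1$ and $0\le\beta_j-\beta_{j+1}\le2\beta_j/j$.

Let $T_\lambda$ be the $N\times N$ lower triangular matrix with entries $e^{-\lambda(n-k)}a_{n-k}$. Put $X=(X_1,\dots,X_N)$, $\eps=(\eps_1,\dots,\eps_N)$ and $W_m=\eps_{-m}$ for $m\ge0$. The identity $A\cdot(1/A)=1$ gives
\[
Y:=T_\lambda^{-1}X=\eps+g,\qquad g=K_\lambda W,\qquad
K_\lambda(n,m)=e^{-\lambda(n+m)}\sum_{i=0}^m\beta_{n+i}a_{m-i}.
\]
It also gives $T_{\lambda'}^{-1}T_\lambda=\Id+\mathcal B$, where $\mathcal B$ is strictly lower triangular with entries $b_{n-k}$, and
\begin{equation}\label{eq:b}
b_j=\sum_{l=1}^j\beta_la_{j-l}\,e^{-\lambda(j-l)}\big(e^{-\lambda l}-e^{-\lambda'l}\big)=\delta c_je^{-\tilde\lambda_jj}
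\end{equation}
for some $\tilde\lambda_j$ between $\lambda$ and $\lambda'$.

\begin{lemma}[Cauchy structure]\label{lem:cauchy}
\begin{enumerate}[label=(\roman*)]
\item We have $K_0(n,m)\le C(m+1)^dn^{-d}/(n+m)$. In case (H) the right side may be divided by $\log(n+1)$.
\item We have $K_\lambda=U_\lambda\mathcal C_\lambda$, where
\[
\mathcal C_\lambda(n,m)=\nu_m\frac{n^{-d}e^{-\lambda(n+m)}}{n+y_m}.
\]
In case (H), $y_m=m+1$, $\nu_m=1/\log N$ and $U_\lambda=(\log N)T_\lambda^{-1}$. In case (F), $y_m=m$, $\nu_m\asymp(m+1)^d$, and $U_\lambda$ is diagonal and independent of $\lambda$.
\item The norms of $U_\lambda^{\pm1}$ on $\ell^1,\ell^2,\ell^\infty$ are $O(\log N)$. If $N\lambda=O(\log N)$ and $x\in\R^N$ satisfies $\|x\|_\infty+\sum_n|x_{n+1}-x_n|=O(\sqrt{(\log N)/N})$, then
\[
\|U_\lambda x-x\|_2+\|U_\lambda^{-\top}x-x\|_2=O\big(\log\log N/\sqrt{\log N}\big).
\]
\end{enumerate}
\end{lemma}

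\begin{proof}
In case (F), induction on $m$ with $K_0(n,m)=\beta_na_m+K_0(n+1,m-1)$ yields
\[
K_0(n,m)=\frac{\Gamma(n-d)}{\Gamma(1-d)\Gamma(n)}\cdot\frac{\Gamma(m+1+d)}{\Gamma(d)\Gamma(m+1)}\cdot\frac1{n+m}.
\]
All claims follow with diagonal entries $n^d\Gamma(n-d)/\Gamma(n)=1+O(1/n)$.

Consider case (H). For $m\le n$, we have $K_0(n,m)\le C\beta_n\log(m+2)$. For $m>n$, the terms $i\le m/2$ contribute at most $Cm^{-1}\sum_{i\ge n}\beta_i$, and the others at most $C/(m\log m)$. This proves (i). Part (ii) holds because $a_{n+m}=1/(n+m+1)$. The norm bounds follow by summing the coefficients of $A$ and $1/A$.

For the last claim, write $x$ as a combination of the steps $\1_{\{n\ge k\}}$, or of the steps $\1_{\{n\le k\}}$. Their images under $U_\lambda$ and $U_\lambda^{-\top}$, respectively, have the same supports. At distance $j$ from $k$ these images equal
\[
\log N\Big(1-\sum_{i\le j}\beta_ie^{-\lambda i}\Big)
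\qquad\text{and}\qquad
\frac1{\log N}\sum_{i=0}^j\frac{e^{-\lambda i}}{i+1}.
\]
Both are $O(\log N)$. For $j\ge\sqrt N$, both are $1+O((\log(N/j)+\log\log N)/\log N)$ by \eqref{eq:greg}. Each step is therefore changed by $O(\sqrt N\log\log N/\log N)$ in $\ell^2$.
\end{proof}

For $x\in\R^N$ define
\[
\mathfrak l(x)=\sum_{n=1}^N\log\frac{f(\eps_n+x_n)}{f(\eps_n)},\qquad
\tn{x}=\|x\|_2+|\langle x,\varphi(\eps)\rangle|,
\]
where $\varphi$ acts coordinatewise. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
\mathfrak l(x)=-\langle x,\varphi(\eps)\rangle-\tfrac12\sum_nx_n^2\varphi'(\eps_n)+O(\|x\|_\infty\|x\|_2^2),\\
|\mathfrak l(x+x')-\mathfrak l(x)|\le C\tn{x'}(1+\|x\|_2+\|x'\|_2).
\end{gathered}
\end{equation}
We call a random vector $x$ \emph{negligible} if $\tn{x}\to0$ in probability. This holds if $x$ is a function of $W$ and $\|x\|_2\to0$ in probability. When $\varphi$ is bounded, it also holds if $\|x\|_1\to0$ in probability.

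Given $W$, the density of $Y$ under the parameter $\lambda'$ is $\prod_nf\big((y+\mathcal By-K_{\lambda'}W)_n\big)$. Hence
\begin{equation}\label{eq:LR}
R_N:=\frac{\dd\Pp_{N,\lambda'}}{\dd\Pp_{N,\lambda}}=\E\big[e^{\mathfrak l(D)}\mid Y\big],
\qquad D:=\mathcal BY+(K_\lambda-K_{\lambda'})W .
\end{equation}

\begin{lemma}[A lower bound suffices]\label{lem:lower}
Suppose that $R_N\ge\E[\mathcal L_N\mid Y]$ with $\mathcal L_N\ge0$, and that $\mathcal L_N-e^{\Theta_N}\to0$ in probability. Suppose also that $\Theta_N$ is a function of $Y$, that $\Theta_N\xrightarrow{d}\Theta$, and that $\E e^\Theta=1$. Then $\log R_N-\Theta_N\to0$ in probability.
\end{lemma}

\begin{proof}
For fixed $c$, we have $R_N\ge e^{\Theta_N}\wedge c+o_{L^1}(1)$. Since $\E R_N=1$,
\[
\limsup_N\E|R_N-e^{\Theta_N}\wedge c|\le1-\E(e^\Theta\wedge c).
\]
Let $c\to\infty$ and use the tightness of $\Theta_N$.
\end{proof}

\subsection{Heavy-tailed sums and estimation of the score}

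From here to the end of Section \ref{sec:main}, the assumptions of Theorem \ref{thm:main} are in force and $\delta=\theta r_N$.

Let $x_m$ be deterministic vectors in a Hilbert space. Truncate $W_m$ at $B_{2^j}$ on the $j$th dyadic block. Bounding the centered small part in $L^2$ and the centered large part in $L^1$ gives
\begin{equation}\label{eq:moment}
\E\Big\|\sum_{m\ge0}x_mW_m\Big\|\le C\sum_{j\ge0}B_{2^j}\max_{2^j\le m+1<2^{j+1}}\|x_m\| .
\end{equation}
Since $d+1/\alpha<1$, the series \eqref{eq:model} converges in $L^1$, also for $\lambda=0$. Lemma \ref{lem:cauchy}(i) and the bound $|K_\lambda(n+1,m)-K_\lambda(n,m)|\le3K_0(n,m)/n$ give
\begin{equation}\label{eq:g}
\E|g_n|\le Ce^{-\lambda n}\frac{B_n}n,\quad
\E|g_{n+1}-g_n|\le C\frac{B_n}{n^2},\quad
\E\sum_{n\le k}|g_n|\le CB_k,\quad
\E\max_{n\ge k}|g_n|\le C\frac{B_k}k .
\end{equation}

For $0<\eta\le1$, put $\eps_k^>=\eps_k\1_{\{|\eps_k|>\eta B_N\}}$ and $\eps^\le=\eps-\eps^>$. For a matrix $M$ with columns $M_k$, let $|M|=\max_k\|M_k\|_2$.

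\begin{lemma}[Bilinear forms]\label{lem:bilinear}
For deterministic $N\times N$ matrices $M$ and $N\ge N_\eta$,
\begin{align*}
\E\sum_k|\eps_k^>|\,\tn{M_k}&\le C\eta^{1-\alpha}B_N|M|,\\
\E\tn{M\eps^\le}&\le C\eta^{1-\alpha/2}B_N|M|+C\eta^{1-\alpha}\frac{B_N}N\|M\1\|_2+C\sum_k|M_{kk}| .
\end{align*}
In particular, $M\eps/B_N$ is negligible if $|M|\to0$ and $\sum_k|M_{kk}|=o(B_N)$.
\end{lemma}

\begin{proof}
We have $\E|\eps_k^>|\le C\eta^{1-\alpha}B_N/N$ and $\E[\tn{M_k}\mid\eps_k]\le C|M|$. This proves the first bound and controls the contribution of $\E\eps^\le=-\E\eps^>$. The centered part $\bar\eps$ of $\eps^\le$ satisfies $\E\bar\eps_1^2\le C\eta^{2-\alpha}B_N^2/N$. By independence,
\[
\E\|M\bar\eps\|_2^2+\E\Big(\sum_{n\ne k}M_{nk}\varphi(\eps_n)\bar\eps_k\Big)^2\le CN|M|^2\,\E\bar\eps_1^2 .
\]
Bound the diagonal terms in $L^1$. For the last claim take $\eta=1$ and use $\|M\1\|_2\le N|M|$.
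\end{proof}

\begin{lemma}[Estimated score]\label{lem:score}
There is a vector $\hat\varphi$, a function of $Y$, such that
\[
\langle e,\hat\varphi\rangle=\langle e,\varphi(\eps)\rangle+I\langle e,g\rangle+o_{\Pp}(1)
\]
for every deterministic sequence $e$ with $\|e\|_\infty\le N^{-1/2+o(1)}$. Changing one of $\eps_1,\dots,\eps_N$ changes $\hat\varphi$ by $O(1)$ in $\ell^1$.
\end{lemma}

\begin{proof}
The function $t\mapsto\E\varphi(\eps_0+t)$ is $C^1$ with derivative $I>0$ at zero. Let $\psi$ be a bounded Lipschitz function that inverts it on some interval $[-t_0,t_0]$. Put $l_n=\lceil n^{1-1/(2\alpha)}\rceil$. Set $\hat g_n=0$ for $n\le N^{1/4}$, and define
\[
\hat g_n=\psi\Big(\frac1{l_n}\sum_{i=n-l_n}^{n-1}\varphi(Y_i)\Big)\quad(n>N^{1/4}),
\qquad \hat\varphi_n=\varphi(Y_n-\hat g_n)+I\hat g_n .
\]
The last claim follows because $\varphi$ is bounded and Lipschitz. The indices $n\le N^{1/4}$ contribute an error $O_{\Pp}(N^{1/4}\|e\|_\infty)$.

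By \eqref{eq:g}, we may restrict to the $W$-measurable event $\max_{n>N^{1/4}}|g_n|\le t_0$. There $x_n=g_n-\hat g_n$ is bounded and predictable for $n>N^{1/4}$, and
\[
\E[x_n^2\mid W]\le\frac C{l_n}+C\sum_{i=n-l_n}^{n-1}|g_{i+1}-g_i| .
\]
By \eqref{eq:g}, the sum of the right sides has mean $N^{1/(2\alpha)+o(1)}$. Finally,
\[
\hat\varphi_n-\varphi(\eps_n)-Ig_n=(\varphi'(\eps_n)-I)x_n+O(x_n^2).
\]
The first term is a martingale difference. Both terms vanish in probability after pairing with $e$, since $1/(2\alpha)<1/2$.
\end{proof}

\subsection{Moving the unobserved past}

In this subsection and the next, $\kappa<\infty$. Thus $N\mu\asymp\log N$ and $r_N=N^{-1-\gamma+o(1)}$. We call a real function $\varrho$ \emph{admissible} if it is supported in $(0,p)$ and
\begin{equation}\label{eq:adm}
|\varrho(y)|\le N^{\gamma-\epsilon}y^de^{-N\lambda'y},
\end{equation}
with constants $p,\epsilon>0$ independent of $N$. Define
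\[
\mathcal A\varrho=U_{\lambda'}\Big(N^{-1/2}x^{-d}e^{-N\lambda'x}\int_0^p\frac{\varrho(y)}{x+y}\dd y\Big)_{x=1/N,\dots,1}\in\R^N .
\]
The next lemma allows us to subtract such vectors from $D$ in \eqref{eq:LR}.

\begin{lemma}[Absorption]\label{lem:absorb}
Fix $p$ and $\epsilon$. There is a $W$-measurable set $\mathcal M$ of integers in $[0,2pN]$ with the following properties. Let $W^\circ$ be $W$ with its coordinates in $\mathcal M$ replaced by zero.
\begin{enumerate}[label=(\roman*)]
\item $\|W-W^\circ\|_1\le B_NN^{-c}$ for some $c>0$ and all large $N$.
\item Let $\varrho$ depend measurably on $(Y,W^\circ)$ and satisfy \eqref{eq:adm} with probability tending to one. Then
\[
R_N\ge\E\big[\Upsilon_Ne^{\mathfrak l(D-\mathcal A\varrho+x)}\mid Y\big],
\]
where $x$ is negligible and $0\le\Upsilon_N\to1$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing the sign of the innovations if necessary, assume that the tail ratio in Assumption \ref{ass:tails} has a positive limit. Fix $\vartheta$ with $0<6\vartheta<\min\{\epsilon,(\alpha-1)/\alpha^2\}$, and let $l=\lceil3/\vartheta\rceil$. Cover $[N^{-1/\alpha},p]$ by $O(N^\vartheta\log N)$ consecutive cells $[y,y(1+N^{-\vartheta}))$. Give the cell starting at $y$ the height $t=(Ny)^{1/\alpha}N^{-4\vartheta}\ge N^{2\vartheta}$. Cut each cell into $2l$ equal parts and call every second part a slot.

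In each slot, select the first $m$ such that $y_m/N$ lies in the slot and $W_m\in(t,2t)$. A slot offers about $N^{1-\vartheta}y/(2l)$ independent trials, each with success probability $(Ny)^{-1}N^{4\alpha\vartheta+o(1)}$. Hence all slots are filled with probability tending to one. Let $\mathcal M$ be the set of selected indices, and let $t_m$ be their heights. Then $\|W-W^\circ\|_1\le N^{1/\alpha-3\vartheta+o(1)}$, which proves (i).

Set $\varrho=0$ when \eqref{eq:adm} fails, and suppose that all slots are filled. On each cell, let $\mathcal P_m$ be the Lagrange basis polynomials for its $l$ nodes $y_m/N$. They are uniformly bounded on the cell, because the nodes are separated. For $x>0$ and $y$ in the cell,
\[
\Big|\frac1{x+y}-\sum_m\frac{\mathcal P_m(y)}{x+y_m/N}\Big|
=\frac1{x+y}\prod_m\frac{|y-y_m/N|}{x+y_m/N}\le\frac{N^{-3}}{x+y}.
\]
Define $v_m=N^{1/2+d}e^{\lambda'm}\nu_m^{-1}\int_{\rm cell}\varrho\,\mathcal P_m$ for $m\in\mathcal M$, and $v_m=0$ otherwise. The omitted range $y<N^{-1/\alpha}$ causes an $\ell^1$ error, before applying $U_{\lambda'}$, of at most
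\[
N^{1/\alpha-\epsilon}\int_0^{N^{-1/\alpha}}\!\!\int_0^1\frac{(y/x)^d}{x+y}\dd x\dd y\le CN^{-\epsilon}\log N .
\]
Thus $\|K_{\lambda'}v-\mathcal A\varrho\|_1\to0$. Also, by \eqref{eq:adm}, $|v_m|\le Ct_mN^{4\vartheta-\epsilon}\log N$.

Given $\mathcal M$ and $W^\circ$, the selected $W_m$ are independent, with densities proportional to $f$ on $(t_m,2t_m)$. Since $x\varphi(x)$ is bounded, these densities are at most $C/t_m$, and $\log f$ is $C/t_m$-Lipschitz there. The bound on $v_m$ is deterministic and $|\mathcal M|N^{4\vartheta-\epsilon}\log N\to0$. Consequently,
\[
\Upsilon_N:=\prod_{m\in\mathcal M}\frac{f(W_m+v_m)}{f(W_m)}\1_{\{t_m<W_m+v_m<2t_m\}}\longrightarrow1
\]
in probability. We put $\Upsilon_N=0$ and $v=0$ if some slot is empty.

Now fix the value $y$ of $Y$. Then $v$ is a function of $(\mathcal M,W^\circ)$, so translating the selected coordinates gives
\[
\E\prod_nf\big((y+\mathcal By-K_{\lambda'}W)_n\big)
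\ge\E\Big[\Upsilon_N\prod_nf\big((y+\mathcal By-K_{\lambda'}(W+v))_n\big)\Big].
\]
Divide by the density $\E\prod_nf((y-K_\lambda W)_n)$ to obtain (ii).
\end{proof}

\subsection{The equilibrium potential}

For $p,q,\omega>0$ and $\Lambda\ge0$, put
\[
z(u)=\frac{2pq}{(p+q)\cosh u+p-q},\qquad
\Phi(u)=\omega u-\Lambda\frac{p+q}{2\sqrt{pq}}\,z(u)\sinh u .
\]
The map $z$ sends the strip $0<\Im u<\pi$ conformally onto $(\C\cup\{\infty\})\setminus[-p,q]$. Its pole is $iu_*$, where $\cos u_*=(q-p)/(p+q)$. The lower edge of the strip covers $(0,q]$ and the upper edge covers $[-p,0)$. Define
\[
h(z(u))=\Im\Phi(u),\qquad 0\le\Im u\le\pi .
\]
Then $h$ is continuous on $\C\setminus\{0\}$ and harmonic off $[-p,q]$. It equals $0$ on $(0,q]$ and $\pi\omega$ on $[-p,0)$. Differentiation gives
\begin{equation}\label{eq:Pi}
\Phi'(u)=\frac{\Pi(z(u))}{\sqrt{pq}},\qquad
\Pi(z):=\omega\sqrt{pq}-\Lambda z\Big(z+\frac{p-q}2\Big).
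\end{equation}
At $x\in(0,q)$, the derivative of $h$ in either normal direction is therefore
\begin{equation}\label{eq:normal}
\frac{\Pi(x)}{x\sqrt{(x+p)(q-x)}} .
\end{equation}

We use H\"ormander's theorem \cite[Theorem 4.4.2]{Hor} in the following form. If $\Psi$ is subharmonic on a plane domain, the equation $\bar\partial F=V$ has a solution with
\[
\int|F|^2e^{-2\Psi}(1+|u|^2)^{-2}\le\int|V|^2e^{-2\Psi},
\]
whenever the right side is finite. The solution of least norm depends linearly on $V$.

\begin{lemma}[Weighted correction]\label{lem:dbar}
Suppose that $\Pi\ge0$ on $[-p,q]$, and put $\Psi=h+\Lambda\Re z$. Let $V$ be bounded, with support in a fixed compact subset of $\C\setminus\{0\}$. For each sign there is a solution of $\bar\partial F=V$, linear in $V$, with
\[
|F(z)|\le C(1+\omega+\Lambda)\frac{|z|^2}{(1+|z|)^3}\,e^{\pm\Psi(z)}\sup|V|e^{\mp\Psi}.
\]
For the upper sign it is defined off $[-p,0]$, and for the lower sign off $[0,q]$. It is continuous up to each side of the slit. The constant depends only on $p$, $q$ and the compact set.
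\end{lemma}

\begin{proof}
Take the upper sign. Fix $0<c<\pi-u_*$. The pole of $\Phi+i\Lambda z$ at $iu_*$ cancels, so this function is holomorphic on $0\le\Im u\le\pi+c$. Its imaginary part is $\Psi(z(u))$ when $\Im u\le\pi$. Extend this imaginary part evenly to $|\Im u|<\pi+c$ and call it $\Psi(u)$.

The extension is Lipschitz with constant $C(1+\omega+\Lambda)$. Its Laplacian is the measure $2\Phi'(u)\dd u$ on the real axis, so it is subharmonic by \eqref{eq:Pi}.

Put $\widetilde V(u)=e^{u^2}z(u)V(z(u))\overline{z'(u)}$ for $|\Im u|<\pi$, and zero elsewhere. This function is odd, bounded and compactly supported. The least-norm solution of $\bar\partial\widetilde F=\widetilde V$ is therefore even and continuous. On a disc $\mathcal D$ with center $u$ and radius $r\asymp(1+\omega+\Lambda)^{-1}$, the Cauchy--Green formula gives
\[
|\widetilde F(u)|\le Cr^{-1}\|\widetilde F\|_{L^2(\mathcal D)}+Cr\sup_{\mathcal D}|\widetilde V| .
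\]
Hence $|\widetilde F|\le C(1+\omega+\Lambda)(1+|u|^2)e^\Psi\sup|V|e^{-\Psi}$ for $|\Im u|\le\pi$. Now set $F(z(u))=e^{-u^2}\widetilde F(u)/z(u)$. Evenness makes this well defined off $[-p,0]$, and the branch value $q$ is removable by continuity. Since $|z|\asymp e^{-|\Re u|}$ as $z\to0$, the stated bound follows.

Interchanging $p$ and $q$ replaces $h(z)$ by $\pi\omega-h(-z)$ and $\Pi(z)$ by $\Pi(-z)$. This gives the lower sign.
\end{proof}

\begin{lemma}[Two potentials]\label{lem:two}
Let $\Lambda/\Omega_N\to\kappa$, $s_0\in(0,1)\setminus\{q_\kappa\}$ and $c>0$. There are $\epsilon,r>0$ and two potentials $h^-,h^+$ of the above form with the following properties for large $N$. Their endpoints $p$ and $q\le1$ do not depend on $N$, $\omega=O(\log N)$, and $\Pi\ge0$ on $[-p,q]$. Moreover,
\begin{enumerate}[label=(\roman*)]
\item $h^-\le0$ on $(0,1]$ and $h^-\le(\gamma-\epsilon)\log N$ on $[-p,0)$;
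\item $h^+\ge(\gamma+\epsilon)\log N$ on $(-\infty,0)$;
\item for $|z-s_0|\le2r$, we have $h^+(z)\le(\xi_\kappa(s_0)+c)N\mu|\Im z|$, and, if $s_0<q_\kappa$, also $h^-(z)\ge(\xi_\kappa(s_0)-c)N\mu|\Im z|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\kappa>0$. Choose $\kappa'$ close to $\kappa$, larger for $h^-$ and smaller for $h^+$. Take $p=p_{\kappa'}$, $q=q_{\kappa'}$ and $\omega=\Lambda/\kappa'$. Then $h/\Lambda$ does not depend on $N$, and
\[
\pi\omega\sim\frac\kappa{\kappa'}\gamma\log N,\qquad
\Pi(z)=\Lambda(z+p)\Big(\frac{p+q}2-z\Big).
\]
Thus $\Pi\ge0$ on $[-p,q]$. Along $u=it$, formula \eqref{eq:Pi} reads $\dd h/\dd t=\Pi(z)/\sqrt{pq}$. Since $\Pi<0$ on $(-\infty,-p)$, we get $h\ge\pi\omega$ there. If $q<1$, then $p=q$ and $\Pi<0$ on $(q,\infty)$, so $h<0$ there. This proves (i), (ii) and the case $s_0>q_\kappa$ of (iii). If $s_0<q_\kappa$, then \eqref{eq:normal} at $s_0$, divided by $N\mu$, tends to $\xi_\kappa(s_0)$ as $N\to\infty$ and then $\kappa'\to\kappa$. This gives (iii) for small $r$.

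If $\kappa=0$, take $q=1$ and $\omega=(1\pm c')\Omega_N$, with $c'$ small and then $p$ large. Since $\Lambda=o(\omega)$, we have $\Pi>0$ on $[-p,1]$ eventually. On $(-\infty,-p]$, the definition of $\Phi$ gives $h\ge\omega u_*$, and $u_*\to\pi$ as $p\to\infty$. Finally, \eqref{eq:normal} divided by $N\mu$ tends to $(1\pm c')\sqrt{p/(p+x)}\,\xi_0(x)$. The three claims follow.
\end{proof}

Write $\hat\psi(\xi)=\int e^{-i\xi t}\psi(t)\dd t$ for the Fourier transform of a profile $\psi$, and define
\[
\psi^{[k]}=\big(\sqrt\mu\,\psi(\mu(n-k))\big)_{1\le n\le N}.
\]

\begin{proposition}[The cutoff frequency]\label{prop:cut}
Let $s_0\in(0,1)\setminus\{q_\kappa\}$. Let $L,H$ be real functions with
\[
\hat L\in C_c^\infty(\{|\xi|<\xi_\kappa(s_0)\}),\qquad
\hat H\in C_c^\infty(\{|\xi|>\xi_\kappa(s_0)\}).
\]
The following hold uniformly for $k/N$ in a neighborhood of $s_0$.
\begin{enumerate}[label=(\roman*)]
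\item There are deterministic admissible $\varrho_k$ with $\|\mathcal A\varrho_k-L^{[k]}\|_2\to0$.
\item There are deterministic $e^{(k)}\in\R^N$, independent of $\theta$, with
\[
\|e^{(k)}-H^{[k]}\|_2\to0,\qquad\|e^{(k)}\|_\infty\le N^{-1/2+o(1)},\qquad\E|\langle e^{(k)},g\rangle|\to0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:two} with $c$ smaller than the distance from the two Fourier supports to $\pm\xi_\kappa(s_0)$. We may assume $\epsilon<1/2$ and $2r<\min\{s_0,1-s_0\}$. Let $\chi$ be a smooth real function, supported in $|z-s_0|<2r$ and equal to one on $|z-s_0|\le r$. Let $s=k/N$ satisfy $|s-s_0|\le r/2$.

(i) If $s_0>q_\kappa$, then $L=0$ and we take $\varrho_k=0$. Otherwise use $h^-$ with $\Lambda=N\lambda'$, and put
\[
Q(z)=\chi(z)z^de^{\Lambda z}\sqrt{N\mu}\,L(N\mu(z-s)).
\]
For every $j$, we have $|L(t)|\le C_j(1+|t|)^{-j}e^{(\xi_\kappa(s_0)-c)|\Im t|}$. On the support of $\bar\partial\chi$, $|z-s|\ge r/2$. Hence $\sup|\bar\partial Q|e^{-\Psi}=O((\log N)^{-j})$ for every $j$.

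Let $F$ solve $\bar\partial F=\bar\partial Q$ as in Lemma \ref{lem:dbar}, with the upper sign. Then $Q-F$ is bounded, holomorphic off $[-p,0]$ and zero at infinity. By Cauchy's formula,
\[
Q(x)-F(x)=\int_0^p\frac{\varrho(y)}{x+y}\dd y,\qquad|\varrho(y)|\le y^2N^{\gamma-\epsilon}e^{-\Lambda y}.
\]
So $\varrho_k=\Re\varrho$ is admissible. On $(0,1]$ we have $h^-\le0$, and therefore $e^{-\Lambda x}|F(x)|\le x^2(\log N)^{-5}$. It follows that $\mathcal A\varrho_k=U_{\lambda'}(L^{[k]}+x')$ with $\|x'\|_2=O((\log N)^{-5})$. Lemma \ref{lem:cauchy}(iii) proves (i).

(ii) Use $h^+$ with $\Lambda=N\lambda$. Split $H=H_++H_-$ into its positive and negative frequencies. For $\pm\Im t\ge0$,
\[
|H_\pm(t)|\le C_j(1+|t|)^{-j}e^{-(\xi_\kappa(s_0)+c)|\Im t|}.
\]
For $\pm\Im z>0$, put $Q(z)=\pm\chi(z)z^{-d}e^{-\Lambda z}\sqrt{N\mu}\,H_\pm(N\mu(z-s))$. Let $V$ be its pointwise $\bar\partial$ derivative off the real axis. Again $\sup|V|e^{\Psi}=O((\log N)^{-j})$ for every $j$.

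Take $F$ from Lemma \ref{lem:dbar} with the lower sign. Then $Q-F$ is holomorphic off $[0,1]$. Write its jump across $(0,1)$ as $x^{-d}e^{-\Lambda x}\mathfrak e(x)$. The function $F$ jumps only where $h^+=0$, so
\begin{equation}\label{eq:e}
\mathfrak e(x)=\chi(x)\sqrt{N\mu}\,H(N\mu(x-s))+O\big(x^2(\log N)^{-5}\big).
\end{equation}
Cauchy's formula at $-y$ and Lemma \ref{lem:two}(ii) give, for $y\ge0$,
\begin{equation}\label{eq:orth}
\Big|\int_0^1\frac{x^{-d}e^{-\Lambda(x+y)}}{x+y}\mathfrak e(x)\dd x\Big|
=2\pi e^{-\Lambda y}|F(-y)|\le\frac{CN^{-\gamma-\epsilon}}{1+y}.
\end{equation}

Put $\tilde e_n=\sqrt N\int_{(n-1)/N}^{n/N}\Re\mathfrak e(x)\dd x$. Replacing $x$ by $\lceil Nx\rceil/N$ changes the kernel in \eqref{eq:orth} by at most $C(1+\Lambda)/(Nx^{1+d}(x+y))$. Since $|\mathfrak e(x)|\le C\sqrt{N\mu}\,x^2$, the integral changes by at most $N^{-1+o(1)}/(1+y)$. Therefore
\[
\Big|\sum_n\tilde e_n\mathcal C_\lambda(n,m)\Big|\le CN^{-1/\alpha-\epsilon}\,\frac{((m+1)/N)^d}{1+m/N}.
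\]
Set $e^{(k)}=U_\lambda^{-\top}\tilde e$. By \eqref{eq:moment},
\[
\E|\langle e^{(k)},g\rangle|=\E|\langle\tilde e,\mathcal C_\lambda W\rangle|\le CN^{-1/\alpha-\epsilon}B_N\to0 .
\]
By \eqref{eq:e}, $\|\tilde e-H^{[k]}\|_2=O((\log N)^{-5})$ and $\|\tilde e\|_\infty=O(\sqrt\mu)$. Lemma \ref{lem:cauchy}(iii) gives the other two claims.
\end{proof}

When $\kappa=0$, we must also absorb some functions that are not localized.

\begin{lemma}[Analytic drifts]\label{lem:entire}
Let $\kappa=0$ and $\gamma'<\gamma$. There is $R$ with the following property. Let $Q=Q_1+z^dQ_2$, where $Q_1,Q_2$ are entire, real on $\R$, and bounded by $N^{\gamma'}$ on $|z|\le2R$. For large $N$, there is an admissible $\varrho$, linear in $Q$, with
\[
\Big|Q(x)-\int_0^{3R}\frac{\varrho(y)}{x+y}\dd y\Big|\le N^{-2},\qquad0<x\le1 .
\]
\end{lemma}

\begin{proof}
Take $p=3R$, $q=1$, $\Lambda=0$ and $\omega=\log N$. On $R\le|z|\le2R$ we have $\cosh u+1=O(1/R)$. Thus $h\ge(\pi-\epsilon_R)\log N$ there, with $\epsilon_R\to0$ as $R\to\infty$. Fix $R>1$ with $\gamma'+\epsilon_R<\gamma$.

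Let $\chi$ be smooth, supported in $|z|<2R$ and equal to one on $|z|\le R$. Solve $\bar\partial F=Q\bar\partial\chi$ by Lemma \ref{lem:dbar} with the upper sign. Then $|F|\le N^{-2}$ on $(0,1]$. The jump of $\chi Q-F$ at $-y$ is at most $N^{\gamma'+\epsilon_R+o(1)}y^d$. Since $e^{3RN\lambda'}=N^{o(1)}$, Cauchy's formula and taking real parts finish the proof.
\end{proof}

\section{Proof of the mixed normal limit theorem}\label{sec:main}

\subsection{Reduction to a localized signal}

Put $\mathfrak h_N(t)=e^{-\lambda t/\mu}\1_{\{t>0\}}$. The columns $\mathcal B_k$ of $\mathcal B$ satisfy
\begin{equation}\label{eq:col}
\max_k\big\|B_N\mathcal B_k-\theta\mathfrak h_N^{[k]}\big\|_2\to0 .
\end{equation}
Indeed, \eqref{eq:b} gives $B_Nb_j=\theta\sqrt\mu\,(c_j/d_N)e^{-\tilde\lambda_jj}$. If $\kappa<\infty$, then $N\delta=O(N^{-\gamma/2})$, and \eqref{eq:greg} gives
\[
\mu\sum_{j\le N}(c_j/d_N-1)^2=O\big((\log\log N)^2/\log N\big).
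\]
If $\kappa=\infty$, use $\mu=\lambda$, $\delta/\lambda\to0$ and the slow variation of $c_j$.

If $\kappa>0$, put $\sigma_N=\mathfrak h_N$ and $\chi_0=0$. If $\kappa=0$, put $\zeta=d+1/\alpha<1$ and take $R$ from Lemma \ref{lem:entire} with $\gamma'=\gamma(1+\zeta)/2$. Let $\chi_0$ be smooth, real and even, equal to one near zero, and supported in $[-\zeta/R,\zeta/R]$. Let $\psi_0$ have Fourier transform $\chi_0$, and put $\sigma_N=\mathfrak h_N-\mathfrak h_N*\psi_0$.

In both cases $\hat\sigma_N(\xi)=(1-\chi_0(\xi))/(\lambda/\mu+i\xi)$. Its second derivative is bounded in $L^1$, so $|\sigma_N(t)|\le C(1+|t|)^{-2}$. Moreover, $\sigma_N$ converges uniformly to a piecewise continuous function $\sigma$. Since $\xi_0>2$,
\begin{equation}\label{eq:energy}
\frac1{2\pi}\int_{|\xi|>\xi_\kappa(s)}|\hat\sigma(\xi)|^2\dd\xi=w_\kappa(s).
\end{equation}
Let $\mathcal S$ be the matrix with columns $\sigma_N^{[k]}$. Then
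\begin{equation}\label{eq:S}
|\mathcal S|\le C,\qquad\|\mathcal Sx\|_2\le C\sqrt{N/\mu}\,\|x\|_\infty,\qquad\sum_k|\mathcal S_{kk}|=o(B_N).
\end{equation}
For the last bound, note that the diagonal vanishes if $\kappa>0$, and that its entries are $O(\sqrt{(\log N)/N})$ if $\kappa=0$.

\begin{proposition}\label{prop:reduce}
If $\kappa>0$, then $D-\theta\mathcal S\eps/B_N$ is negligible. If $\kappa=0$, then $D-\mathcal A\varrho_0-\theta\mathcal S\eps/B_N$ is negligible for a function $\varrho_0$ of $(Y,W^\circ)$ that is admissible with probability tending to one. Here $W^\circ$ may come from any choice of constants in Lemma \ref{lem:absorb}, and the admissibility constants of $\varrho_0$ do not depend on this choice.
\end{proposition}

\begin{proof}
Split $g$ at the index $cN$. By \eqref{eq:g} and \eqref{eq:S},
\[
\E\|\mathcal Sg\|_2\le CB_{cN}+C_cB_N/\sqrt{N\mu}.
\]
Letting $N\to\infty$ and then $c\to0$ shows that $\mathcal Sg/B_N$ is negligible. So is $Mg/B_N$ whenever $|M|\to0$, because $\E\|g\|_1\le CB_N$.

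\medskip\noindent\textit{Case 1: $\kappa>0$.}
By \eqref{eq:col} and Lemma \ref{lem:bilinear}, $\mathcal BY-\theta\mathcal S\eps/B_N$ is negligible. Here $\delta/\lambda\to0$ and $d<1/2$. By Lemma \ref{lem:cauchy}(i), column $m$ of $K_\lambda-K_{\lambda'}$ therefore has norm at most
\[
C|\delta|d_N\lambda^{-1/2}(\lambda(m+1))^de^{-\lambda m/2}.
\]
Since $\mu\asymp\lambda$ and $N\lambda\to\infty$, \eqref{eq:moment} gives $\E\|(K_\lambda-K_{\lambda'})W\|_2\le CB_{1/\lambda}/B_N\to0$.

\medskip\noindent\textit{Case 2: $\kappa=0$.}
Put $Y^*=Y$ in case (F) and $Y^*=\eps$ in case (H). Lemma \ref{lem:cauchy}(ii) gives the exact identity
\begin{equation}\label{eq:D}
D=\mathcal BY^*+U_{\lambda'}(\mathcal C_\lambda-\mathcal C_{\lambda'})W .
\end{equation}
Let $\mathcal S'$ have columns $(\mathfrak h_N*\psi_0)^{[k]}$, and put $M=B_N\mathcal B-\theta\mathcal S-\theta U_{\lambda'}\mathcal S'$. By \eqref{eq:col} and Lemma \ref{lem:cauchy}(iii), $|M|\to0$ and $\sum_k|M_{kk}|\le N^{1/2+o(1)}$. Thus $MY^*/B_N$ is negligible.

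For the second term of \eqref{eq:D}, put $\iota_m=\int_\lambda^{\lambda'}e^{-tm}\dd t$, so that $|\iota_m|\le\min\{|\delta|,1/m\}$. Then
\[
(\mathcal C_\lambda-\mathcal C_{\lambda'})(n,m)=n^{-d}e^{-\lambda'n}\nu_m\iota_m\Big(1+O\Big(N|\delta|+\frac1{m+1}\Big)\Big).
\]
By \eqref{eq:moment}, the variable $\Xi=N^{1/2-d}\sum_m\nu_m\iota_mW_m$ satisfies
\[
\E|\Xi|\le N^{1/2-d+o(1)}r_N^{1-\zeta}=N^{\gamma\zeta+o(1)}.
\]
By the same bound, the two relative errors contribute $N^{\gamma\zeta-\gamma+o(1)}$ and $N^{1/2+o(1)}r_N$ to the mean $\ell^2$ norm. Hence, up to a negligible vector,
\begin{equation}\label{eq:D2}
D-\frac\theta{B_N}\mathcal S\eps=U_{\lambda'}\Big(\frac\theta{B_N}\mathcal S'Y^*+N^{d-1/2}\,\Xi\,(n^{-d}e^{-\lambda'n})_{n\le N}\Big).
\end{equation}

Let $\Xi^\circ$ be $\Xi$ with $W$ replaced by $W^\circ$. Put $Y^\circ=Y$ in case (F) and $Y^\circ=Y-K_\lambda W^\circ$ in case (H). Then
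\[
\|Y^\circ-Y^*\|_1\le C(\log N)\|W-W^\circ\|_1,\qquad|\Xi^\circ-\Xi|\le C\sqrt N\,r_N\|W-W^\circ\|_1 .
\]
Both differences are functions of $W$. By Lemma \ref{lem:absorb}(i), we may therefore replace $(Y^*,\Xi)$ by $(Y^\circ,\Xi^\circ)$ in \eqref{eq:D2}. The vector in parentheses becomes $N^{-1/2}x^{-d}e^{-N\lambda'x}(Q_1+x^dQ_2(x))$ at $x=n/N$, where $Q_1=\Xi^\circ$ and
\[
Q_2(z)=\frac{\theta\sqrt{N\mu}}{B_N}e^{N\lambda'z}\sum_kY_k^\circ\,(\mathfrak h_N*\psi_0)(\mu(Nz-k)).
\]
Summation by parts gives
\[
\sup_{t\in\R}\Big|\sum_kY_k^\circ\mathfrak h_N(t-\mu k)\Big|\le2\max_{j\le N}\Big|\sum_{k\le j}Y_k^\circ\Big|=O_{\Pp}(B_N).
\]
Also, $\int|\psi_0(t+iy)|\dd t\le Ce^{\zeta|y|/R}$. Since $N\mu=\Omega_N$, both $Q_1$ and $Q_2$ are bounded by $N^{\gamma'}$ on $|z|\le2R$ with probability tending to one. Lemma \ref{lem:entire} supplies $\varrho_0$, with an error tending to zero in $\ell^1$. By linearity, $\varrho_0$ depends measurably on $(Y^\circ,\Xi^\circ)$.
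\end{proof}

\subsection{Large innovations and the quadratic expansion}

Fix $\eta\in(0,1)$. We write $x\approx0$ if
\[
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\Pp(|x|>c)=0\quad\text{for every }c>0,
\]
with $\tn{x}$ in place of $|x|$ for vectors.

For each $s_0\in(0,1)\setminus\{q_\kappa\}$, choose $L,H$ with Fourier supports as in Proposition \ref{prop:cut} and with $\|\sigma-L-H\|_{L^2}<\eta$. By \eqref{eq:energy}, $\big|\|H\|_{L^2}-\sqrt{w_\kappa(s)}\big|<\eta$ for $s$ near $s_0$. By compactness, there is a finite union $\mathcal U\subset(0,1)$ of disjoint closed intervals, of total length above $1-\eta^3$, with one such pair on each interval. When $\kappa<\infty$, we choose the intervals so that Proposition \ref{prop:cut} applies on each. For $k/N\in\mathcal U$, let $H_k$ be the corresponding high-frequency profile, and abbreviate $H_k^{[k]}$ to $H^{[k]}$. Put
\[
\mathcal K=\{k:k/N\in\mathcal U,\ |Y_k|>\eta B_N\}.
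\]
The points $(k/N,\eps_k/B_N)$ converge to the Poisson process of jumps of $Z_\alpha$ \cite{Res}, and $\max_n|g_n|=O_{\Pp}(1)$. Hence $\mathcal K=\{k:|\eps_k|>\eta B_N\}$ outside an event of probability at most $\eta^{3-\alpha}+o(1)$.

If $\kappa<\infty$, apply Lemma \ref{lem:absorb} to
\[
\varrho=\varrho_0+\frac\theta{B_N}\sum_{k\in\mathcal K}Y_k\varrho_k,
\]
where $\varrho_0=0$ if $\kappa>0$. There are finitely many pairs $(L,H)$, so $\varrho$ is admissible with fixed constants and with probability tending to one. If $\kappa=\infty$, then every $L$ is zero; we use \eqref{eq:LR} and read $\mathcal A\varrho_k$ as zero. By Proposition \ref{prop:reduce}, in all cases
\begin{equation}\label{eq:lowerR}
R_N\ge\E[\Upsilon_Ne^{\mathfrak l(\rho)}\mid Y],\qquad
\rho=\frac\theta{B_N}\Big(\mathcal S\eps-\sum_{k\in\mathcal K}Y_k\mathcal A\varrho_k\Big)+\text{a negligible vector}.
\end{equation}

By Lemma \ref{lem:bilinear} and \eqref{eq:S}, $\mathcal S\eps^\le/B_N\approx0$. Convergence of Riemann sums and Proposition \ref{prop:cut}(i) give
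\[
\|\sigma_N^{[k]}-\mathcal A\varrho_k-H^{[k]}\|_2\le\eta+o(1),\qquad k/N\in\mathcal U .
\]
By the first bound of Lemma \ref{lem:bilinear}, these errors contribute $O(\eta^{2-\alpha})+o(1)$ in mean. The same bound allows us to replace $Y_k$ by $\eps_k$ in \eqref{eq:lowerR}. Therefore
\begin{equation}\label{eq:rho}
\rho-\theta\rho^*\approx0,\qquad\rho^*:=\frac1{B_N}\sum_{k/N\in\mathcal U}\eps_k^>H^{[k]} .
\end{equation}

Condition on $\eps^>$. It has $O_{\Pp}(1)$ nonzero coordinates. With probability tending to one, their mutual distances are much larger than $1/\mu$, since $N\mu\to\infty$. Thus $\|\rho^*\|_\infty\to0$ in probability and
\[
I\|\rho^*\|_2^2=J_{N,\eta}+o_{\Pp}(1),\qquad
J_{N,\eta}:=\frac I{B_N^2}\sum_{k/N\in\mathcal U}(\eps_k^>)^2\|H_k\|_{L^2}^2 .
\]
The remaining innovations are conditionally i.i.d. Under their law, the bounded function $\varphi$ has mean $O(1/N)$ and variance $I+o(1)$, and $\varphi'$ has mean $I+o(1)$. Put $\Delta^*_{N,\eta}=-\langle\rho^*,\varphi(\eps)\rangle$. Lindeberg's theorem, Chebyshev's inequality and \eqref{eq:taylor} give
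\begin{equation}\label{eq:quad}
\mathfrak l(\theta\rho^*)=\theta\Delta^*_{N,\eta}-\frac{\theta^2}2J_{N,\eta}+o_{\Pp}(1),
\qquad(\Delta^*_{N,\eta},J_{N,\eta})\xrightarrow{d}\big(\sqrt{J^{(\eta)}}\,G,J^{(\eta)}\big).
\end{equation}
Here $J^{(\eta)}$ is the corresponding sum over the jumps of $Z_\alpha$, and $J^{(\eta)}\to J_\kappa$ in probability as $\eta\to0$.

\subsection{Observable statistics and completion of the proof}

Define
\[
\widehat J_N=\frac I{B_N^2}\sum_{k<N}w_\kappa(k/N)Y_k^2 .
\]
We have $\|g\|_2^2=O_{\Pp}(B_N)$ by \eqref{eq:g}, and $\E\|\eps^\le\|_2^2\le C\eta^{2-\alpha}B_N^2$. Hence $\widehat J_N-J_{N,\eta}\approx0$.

If $\kappa<\infty$, take $\hat\varphi$ from Lemma \ref{lem:score} and $e^{(k)}$ from Proposition \ref{prop:cut}(ii). If $\kappa=\infty$, take $\hat\varphi=\varphi(Y)$ and $e^{(k)}_n=H^{[k]}_n\1_{\{n\ge k/2\}}$; in this case $\E\sum_{n\ge k/2}|g_n|\to0$ by \eqref{eq:g}. In both cases,
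\[
\langle e^{(k)},\hat\varphi\rangle-\langle H^{[k]},\varphi(\eps)\rangle\to0
\]
in probability, uniformly over deterministic $k$ with $k/N\in\mathcal U$.

Replacing $\eps_k$ by an independent copy changes this difference by a deterministic $o(1)$. The convergence therefore also holds conditionally on $|\eps_k|>\eta B_N$. Since $N\Pp(|\eps_0|>\eta B_N)$ is bounded, a union bound extends it to all $k\in\mathcal K$. Thus
\[
\Delta_{N,\eta}:=-\frac1{B_N}\sum_{k\in\mathcal K}Y_k\langle e^{(k)},\hat\varphi\rangle=\Delta^*_{N,\eta}+o_{\Pp}(1).
\]
This statistic is a function of $Y$ and does not depend on $\theta$.

Combining \eqref{eq:taylor}, \eqref{eq:rho} and \eqref{eq:quad}, we obtain
\[
\mathfrak l(\rho)-\theta\Delta_{N,\eta}+\frac{\theta^2}2\widehat J_N\approx0 .
\]
All estimates are uniform for $\theta$ in bounded sets. A diagonal argument gives $\eta_N\to0$, independent of $\theta$, along which this difference tends to zero and $\Upsilon_N\to1$ in probability, while
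\[
(\Delta_N,\widehat J_N):=(\Delta_{N,\eta_N},\widehat J_N)\xrightarrow{d}(\sqrt{J_\kappa}\,G,J_\kappa).
\]
Passing to a subsequence, we may assume that $\theta_N\to\theta$. Since $\E\exp(\theta\sqrt{J_\kappa}G-\theta^2J_\kappa/2)=1$, Lemma \ref{lem:lower} and \eqref{eq:lowerR} prove Theorem \ref{thm:main}.\qed

\subsection{Total variation distance}

By passing to subsequences, we may assume that $\kappa$ exists and that $\theta_N$ converges in $[-\infty,\infty]$. If its limit $\theta$ is finite, then $R_N$ converges in law to $\exp(\theta\sqrt{J_\kappa}G-\theta^2J_\kappa/2)$. The distance equals $\E(1-R_N)_+$, and a Gaussian integration gives the formula of Corollary \ref{cor:tv}. Its value is less than one, and it is zero only for $\theta=0$.

Now let $|\theta_N|\to\infty$ and fix $c>0$. Let $r_n(\lambda_N)$ be the rate for sample size $n$ and parameter $\lambda_N$. For fixed $n\ge2$, we have $|\delta|/r_n(\lambda_N)\to0$. Also, $r_n(\lambda)/r_{n-1}(\lambda)\to1$ as $n\to\infty$, uniformly in $\lambda\le1/2$. Hence there are $n_N\le N$ with $n_N\to\infty$ and $|\delta|/r_{n_N}(\lambda_N)\to c$.

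Discarding observations does not increase total variation. Apply the finite case to the first $n_N$ observations, along a subsequence on which $n_N\lambda_N/\Omega_{n_N}$ has a limit $\kappa'$. The lower limit of the distance along it is at least $\Pp(|G|\le c\sqrt{J_{\kappa'}}/2)$. The frequencies $\xi_{\kappa'}(s)$ are bounded uniformly in $\kappa'\in[0,\infty]$ and $s\in[1/3,2/3]$. Hence all $J_{\kappa'}$ dominate one strictly positive variable. Letting $c\to\infty$ proves the corollary.\qed

\section{Proof of the finite-variance limit theorem}\label{sec:finite}

\subsection{Size of the signal}

Put $\varsigma=(\log^2N)/N$, so that $\lambda,\lambda'=O(\varsigma)$. In \eqref{eq:b} we have $|e^{-\lambda l}-e^{-\lambda'l}|\le C\min\{1,\varsigma l\}$. Splitting the sum at $l=j/2$ and using \eqref{eq:greg} gives
\[
|b_j|\le C\frac{\min\{\varsigma,1/j\}}{\log(j+1)},\qquad1\le j\le N .
\]
Suppose that $\varsigma j\to x\in(0,\infty)$. For fixed $c\in(0,1)$, the terms $l\le(1-c)j$ contribute $O(\varsigma/\log^2N)$. For the others, use $\beta_l\sim1/(l\log^2l)$ and $\sum_{i<cj}a_i\sim\log N$, and then let $c\to0$. This gives
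\[
b_j=\frac{e^{-\tau x}-e^{-\tau'x}+o(1)}{j\log N}.
\]
By the preceding bound, the ranges $\varsigma j<c$ and $\varsigma j>1/c$ contribute $O(c)$ to $N\sum_jb_j^2$. Consequently,
\begin{equation}\label{eq:HS}
\begin{gathered}
\|\mathcal B\|_{\rm HS}^2=\sum_{j<N}(N-j)b_j^2\longrightarrow\int_0^\infty\frac{(e^{-\tau x}-e^{-\tau'x})^2}{x^2}\dd x=\frac{\Sigma}{I\sigma_\eps^2},\\
N\sum_{j\le N}b_j^2=O(1),\qquad\|\mathcal B\|_{\rm op}\le\sum_{j\le N}|b_j|\to0 .
\end{gathered}
\end{equation}

\subsection{Gaussian convergence}

By the logarithmic factor in Lemma \ref{lem:cauchy}(i),
\[
\sum_{n\ge1}\sum_{m\ge0}K_0(n,m)^2<\infty .
\]
Thus $\E\|g\|_2^2$ is bounded, and $\sum_{n>k}\E g_n^2\to0$ as $k\to\infty$, uniformly in $N$. Dominated convergence and \eqref{eq:HS} show that
\[
D-\mathcal B\eps=\mathcal Bg+(K_\lambda-K_{\lambda'})W
\]
is negligible.

Put $x=\mathcal B\eps$, a predictable sequence. The variables $\sqrt Nx_n$ are weighted sums of the innovations with bounded $\ell^2$ weights, so their squares are uniformly integrable. Hence $\|x\|_\infty\to0$ in probability.

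In the quadratic form $\|x\|_2^2$, the diagonal weights are $O(1/N)$, so the weak law of large numbers applies to the diagonal part. The off-diagonal part has variance at most $2\sigma_\eps^4\|\mathcal B\|_{\rm op}^2\|\mathcal B\|_{\rm HS}^2\to0$. Therefore $I\|x\|_2^2\to\Sigma$ in probability. The martingale $\sum_nx_n^2(\varphi'(\eps_n)-I)$ has predictable variation $O(\|x\|_\infty^2\|x\|_2^2)$ and so tends to zero. By \eqref{eq:taylor} and the martingale central limit theorem \cite{HH},
\[
\mathfrak l(D)=-\langle\mathcal B\eps,\varphi(\eps)\rangle-\frac\Sigma2+o_{\Pp}(1)\xrightarrow{d}\mathcal N\Big(-\frac\Sigma2,\Sigma\Big).
\]

It remains to replace $\eps$ by $Y$. We have
\[
|\langle\mathcal BY,\varphi(Y)\rangle-\langle\mathcal B\eps,\varphi(\eps)\rangle|
\le\tn{\mathcal Bg}+C\sum_n|g_n|\,|(\mathcal BY)_n| .
\]
The last sum tends to zero in probability, because $\|\mathcal BY\|_\infty\to0$, $\|\mathcal BY\|_2=O_{\Pp}(1)$, and $g$ has uniformly small $\ell^2$ tails. Lemma \ref{lem:lower}, with $\Theta_N=-\langle\mathcal BY,\varphi(Y)\rangle-\Sigma/2$, proves the likelihood limit.

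In particular, if $N\lambda_N/\log^2N\to\tau<\infty$, then
\[
\|\Pp_{N,\lambda_N}-\Pp_{N,0}\|_{\TV}\longrightarrow\Pp\Big(|G|\le\tfrac12\sqrt{2I\sigma_\eps^2\tau\log2}\Big).
\]
If the ratio tends to infinity and $\lambda_N\to0$, keep only the first $n_N$ observations, where $n_N\to\infty$ and $n_N\lambda_N/\log^2n_N\to\tau$. Letting $\tau\to\infty$ shows that the distance tends to one. A subsequence argument gives both equivalences and completes the proof of Theorem \ref{thm:finite}.\qed

\subsection{Comments on extensions}

The proof of Theorem \ref{thm:main} uses the Cauchy form in Lemma \ref{lem:cauchy}(ii) to a precision of a negative power of $N$. Slow variation alone does not provide this, and we make no claim for a general filter $\ell(j)/j$. The cases $\alpha\le1$ and $\alpha=2$ with infinite variance are not covered either.

We have treated $f$ and $d$ as known. Theorem \ref{thm:main} identifies the local limit experiment, so the general optimality theory for mixed normal experiments \cite{Jeg,LY} applies with the information $J_\kappa$. We have not constructed an estimator that attains the resulting bound over the whole parameter range.

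\end{document}
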